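# The Embedding Dimension of Distance Shrinkage: An $n^{2/5}$ Law and a Sharp Recovery Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Trace penalties are used in fitting Euclidean distance matrices because they are expected to yield low dimensional embeddings. We study the dimension that they actually yield. Suppose that the squared distances between $n$ points in a fixed dimension $r$ are observed with Gaussian noise. We show that the nearest Euclidean distance matrix, and every distance shrinkage estimate with a tuning parameter of the recommended order, has embedding dimension $(c+o(1))n^{2/5}$. We identify the constant $c$ and the limiting shape of the spurious part of the scree plot. The true dimension is recovered only past a sharp threshold, which is larger than the recommended tuning by a factor of order $\sqrt{\log n}$. Consequently, no deterministic tuning both recovers the dimension and attains the $1/n$ rate of estimation.

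## 1 Introduction

Multidimensional scaling and molecular structure determination both ask for a configuration of points that fits noisy distances and lies in a space of small dimension. The dimension constraint is not convex. A standard remedy is to fit over all Euclidean distance matrices and to penalize the trace of the kernel (Lu et al., 2005). The question is then how many dimensions the fitted configuration uses.

To fix notation, let $p_1,\ldots,p_n\in\mathbb R^r$ and $d_{ij}=|p_i-p_j|^2$. We observe the symmetric matrix $X$ with zero diagonal and entries
$$x_{ij}=d_{ij}+\varepsilon_{ij},\qquad 1\le i<j\le n.$$
Zhang, Wahba and Yuan (2014) showed that the trace penalized least squares fit of $D=(d_{ij})$ is
$$\hat D=\mathscr P_{\mathcal D_n}\Big(X-\frac{\lambda_n}{2n}D_0\Big).\tag{1}$$
Here $\mathscr P_{\mathcal D_n}$ is the Frobenius projection onto the cone of Euclidean distance matrices, and $D_0=\mathbf 1\mathbf 1^\top-I$. The choice $\lambda_n=0$ gives the classical nearest Euclidean distance matrix (Glunt et al., 1990). The embedding dimension $\dim(\hat D)$ is the rank of $\hat K=-J\hat DJ/2$, where $J=I-\mathbf 1\mathbf 1^\top/n$.

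For noise variance $\sigma^2$, those authors recommend $\lambda_n=4\sigma(\sqrt n+1)$ and obtain an average squared error of order $r\sigma^2/n$. They argue that shrinkage lowers the embedding dimension, and they compute that dimension for $n=3$. Later work, such as Ding and Qi (2017) and Vishwanath and Arias-Castro (2025), gives error bounds for related procedures. Error bounds do not determine the dimension, because very small eigenvalues count fully towards the rank.

We prove three things. First, if $\lambda_n/\sqrt n$ has a finite limit, then $\dim(\hat D)/n^{2/5}$ converges to an explicit positive constant. Second, exact recovery of $r$ has a sharp threshold at an explicit multiple of $\sigma\sqrt{n\log n}$. Third, any tuning that recovers $r$ loses a factor $\log n$ in squared error. The last fact parallels the conflict between prediction and selection for the lasso (Leng, Lin and Wahba, 2006).

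The closest earlier work concerns a different problem, the Max-Cut semidefinite relaxation with a random cost matrix. There the exponent $2/5$ was predicted, in the language of spin glasses, by Hastings (2000) and Aspelmeier and Moore (2004). Montanari and Sen (2016) built nearly optimal solutions from top eigenvectors, and Bhardwaj and Narayanan (2026) proved rank lower bounds. The preprint arXiv:2612.48601 gives an asymptotic formula for the optimal rank. It uses a resolvent correction, as does Step 3 of our main proof.

In that problem the diagonal of the solution is fixed and constant. In (1) it is estimated, and it reacts to the row sums of the noise. The Lagrange multipliers are therefore inhomogeneous and unbounded, and the relevant eigenvectors are not uniformly distributed. This changes the constant. It also produces the threshold, and an exponent that varies with the tuning.

Section 2 states the limit law. Section 3 treats dimension recovery and its cost in risk. Section 4 reduces the problem to one about random matrices, and Section 5 contains the proofs.

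## 2 Embedding Dimension

Throughout, $r\ge1$ and $\sigma>0$ are fixed. The $p_i$ are independent copies of a bounded random vector $p$ with nonsingular covariance $\Sigma$. The $\varepsilon_{ij}$ are independent $N(0,\sigma^2)$ variables, independent of the points. The tuning parameter is deterministic, and we write it as
$$\lambda_n=2\sigma\tau_n\sqrt n,\qquad \tau_n\ge0.$$
The recommended choice has $\tau_n\to2$.

### 2.1 A Limiting Profile

Let $\phi=(1,\Sigma^{-1/2}(p-\mathbb Ep))\in\mathbb R^{r+1}$ and $\ell=|\phi|^2$. Let $g$ be an independent standard normal variable, and put $b=\tau+2\sqrt\ell\,g$. For a square integrable function $y$ of $(\phi,g)$, define
$$\mathcal Qy=2\ell y-\phi^\top\,\mathbb E(y\phi\phi^\top)\,\phi .$$

**Proposition 1.** *For each $\tau\ge0$ there is a unique pair consisting of a number $t>0$ and a function $a=a(\phi,g)>0$ such that $a^2$ and $1/a$ are square integrable and*
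$$\mathbb Ea^2=1,\qquad ta^2=\mathcal Q(\mathbb Ea+1/a)-b.\tag{2}$$

Given $t$, $\mathbb Ea$ and one matrix of order $r+1$, equation (2) is a scalar cubic for $a$. It is thus a finite dimensional system. Informally, $ta^2$ is the rescaled squared displacement of a fitted point out of the leading $r$ dimensions. Put
$$\mu=\mathbb Ea^3,\qquad \kappa=\mathbb E\frac{a^4}{\ell+ta^3},\qquad c(\tau)=\frac52\Big(\frac4{15\pi}\Big)^{2/5}\frac{\{t(1+\kappa)\}^{3/5}}{\mu^{1/5}}.\tag{3}$$

### 2.2 The Limit Law

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\hat K$.

**Theorem 2.** *If $\tau_n\to\tau\in[0,\infty)$, then in probability*
$$\frac{\dim(\hat D)}{n^{2/5}}\to c(\tau).$$
*Moreover, for each $s\in(0,1)$, in probability*
$$\frac{\gamma_{\lceil s\,c(\tau)n^{2/5}\rceil}}{\sigma n^{1/10}}\to\frac{5t}{4c(\tau)}\,(1-s^{2/3}).$$

Shrinkage of the recommended order therefore affects only the constant. The dimension grows at the same rate as it does with no shrinkage.

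## 3 Dimension Recovery and Estimation Risk

The function $h=\mathcal Q^{-1}1$ is a continuous positive function of $\phi$. Let $\nu$ be the minimum of $\sqrt\ell\,h$ over the support of $\phi$, and set
$$\lambda_n^*=\frac{\sigma\sqrt{8n\log n}}{\nu}.$$
For example, if $p$ is uniform on a sphere in $\mathbb R^r$, then $\ell=1/h=r+1$ and $\lambda_n^*=\sigma\sqrt{8(r+1)n\log n}$.

**Theorem 3.** *Suppose that $(\lambda_n/\lambda_n^*)^2\to\beta\in[0,\infty)$.*

*(a) If $\beta>1$, then $\mathbb P\{\dim(\hat D)=r\}\to1$.*

*(b) If $\beta<1$, then $\mathbb P\{\dim(\hat D)>r\}\to1$.*

*(c) There is an absolute constant $\beta_0>0$ such that, if $\beta\le\beta_0$, then*
$$\dim(\hat D)=n^{2(1-\beta)/5+o_p(1)}.$$

The scale $\sqrt{n\log n}$ is that of the largest eigenvalue of a random Laplacian matrix (Ding and Jiang, 2010). We expect (c) to hold for all $\beta<1$, but have not proved this.

Write $\mathcal L=\|\hat D-D\|_{\rm F}^2/\{n(n-1)\}$ for the average squared error.

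**Corollary 4.** *Let $\lambda_n$ be any deterministic sequence.*

*(a) If $\mathcal L=O_p(1/n)$, then $\dim(\hat D)/n^{2/5}$ and its reciprocal are $O_p(1)$.*

*(b) If $\mathcal L=o_p(\log n/n)$, then $\dim(\hat D)=n^{2/5+o_p(1)}$.*

*(c) If $\mathbb P\{\dim(\hat D)=r\}\to1$, then $\mathbb P\{\mathcal L\ge c\log n/n\}\to1$ for some $c>0$.*

## 4 A Random Matrix Problem

For $v\in\mathbb R^n$, write $\langle v\rangle=n^{-1}\sum_iv_i$ and $\|v\|_n^2=\langle v^2\rangle$. Operations on vectors are entrywise, and $Y,Z$ denote the diagonal matrices formed from $y,z$. For a symmetric matrix $S=S_+-S_-$, let $n_+(S)$ be its number of positive eigenvalues, and let $x(S)=n\,\mathrm{diag}(S)\in\mathbb R^n$. For matrices, $\langle\cdot,\cdot\rangle$ is the trace inner product.

Define $\phi_i$ and $\ell_i$ using the sample mean and covariance, so that $\langle\phi\phi^\top\rangle=I$. On $\mathbb R^n$, $\mathcal Q$ denotes the operator of Section 2 with $\mathbb E$ replaced by $\langle\cdot\rangle$. Let $\Pi_0=(\phi_i^\top\phi_j/n)$, a projection of rank $r+1$, and let $\Pi=I-\Pi_0$.

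Put $W_{ij}=-\varepsilon_{ij}/(\sigma\sqrt n)$, and add independent $N(0,2/n)$ diagonal entries. Then $W$ is a matrix from the Gaussian orthogonal ensemble (GOE). Set
$$A=-\frac D{\sigma\sqrt n}+W+\frac{\tau_n}n\mathbf 1\mathbf 1^\top,\qquad \Theta=-\frac{JDJ}{\sigma\sqrt n}.$$
The matrix $\Theta\succeq0$ has $r$ nonzero eigenvalues, all of order $\sqrt n$, and its range is that of $J-\Pi$.

By (1) and Schoenberg's criterion, $\hat M=-\hat D/(\sigma\sqrt n)$ is the projection of $A$ onto $\{M:JMJ\succeq0,\ \mathrm{diag}(M)=0\}$. Since $-D_0$ is strictly feasible, there is a multiplier $\hat y$ such that
$$\hat M=A-\hat Y+\hat C_-,\qquad \hat C=\Theta+J(W-\hat Y)J,\qquad \hat C_+=J\hat MJ=\frac{2\hat K}{\sigma\sqrt n}.\tag{4}$$
By interlacing,
$$n_+(W-\hat Y)-1\le\dim(\hat D)\le n_+\{\Pi(W-\hat Y)\Pi\}+r.\tag{5}$$

Define the vector $b=\tau_n+x(W-\Pi W\Pi)$. Direct calculation gives, for every $y$,
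$$\tau_n+x\{W-Y-\Pi(W-Y)\Pi\}=b-\mathcal Qy.\tag{6}$$
Given the points, $b$ is independent of $\Pi W\Pi$. We may therefore choose a GOE matrix $W'$, independent of $b$ and the points, with $\Pi W'\Pi=\Pi W\Pi$. We shall show that (4) is governed by the following system, with $W'$ in place of $W$:
$$\rho=(W-Y)_+,\qquad x(\rho)=\mathcal Qy-b.\tag{7}$$
It has a unique solution, being the stationarity condition of a strongly convex function of $y$.

**Theorem 5.** *There is an absolute constant $\delta_0>0$ with the following property. Let $b$ and the bounded vectors $\phi_i$ be nonrandom, and let $W$ be a GOE matrix. Suppose that (2), with $\mathbb E$ replaced by $\langle\cdot\rangle$, has a solution with $t^{\pm1},a_i^{\pm1}\le n^{\delta_0}$. Let $k$ be $n^{2/5}$ times the corresponding constant (3). Then, with probability tending to one, the solution of (7) has these properties.*

*(a) For fixed $s\in(0,1)$, the $\lceil sk\rceil$th largest eigenvalue of $\rho$ is $(1-s^{2/3}+o(1))\,5t/(2k)$.*

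*(b) $n_+(W-Y')\le(1+o(1))k$, uniformly over $y'$ with $|y'-y|\le n^{0.01}$.*

Here is the heuristic behind the proof. To first order $y=\langle a\rangle+1/a$, and for this multiplier $H=W-Y$ has its upper spectral edge at zero. Matching the diagonal requires a random correction to $y$ of size $n^{-1/5}$. Near the edge, this correction acts like $\kappa\rho$ plus a scalar. Hence $(1+\kappa)\rho\approx(H+u)_+$, where $u$ is fixed by $\mathrm{tr}\,\rho\approx t$. The eigenvalue density vanishes like a square root at the edge, so $u$ is of order $n^{-2/5}$ and the rank is of order $n^{2/5}$.

## 5 Proofs

**Proof of Proposition 1.** Write $\mathcal Q=2\ell-\mathcal K$, where $\mathcal K$ has the bounded nonnegative kernel $(\phi^\top\phi')^2$. By Bessel's inequality,
$$0\le\mathbb E(y\mathcal Ky)=\|\mathbb E(y\phi\phi^\top)\|_{\rm F}^2\le\mathbb E\ell y^2.$$
Hence $1\preceq\ell\preceq\mathcal Q\preceq2\ell$, and the Neumann series gives
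$$\mathcal Q^{-1}=(2\ell)^{-1}+\text{an operator with a bounded nonnegative kernel}.\tag{8}$$
On $\{x\in L^2:x\ge0\}$, consider
$$\mathcal J(x)=2(\mathbb Ex)^{1/2}\,\mathbb E\sqrt x-\tfrac12\mathbb E\{(x+b)\mathcal Q^{-1}(x+b)\}.$$
The first term is twice the geometric mean of the concave functionals $\mathbb Ex$ and $(\mathbb E\sqrt x)^2$. So $\mathcal J$ is continuous and strongly concave, and has a unique maximizer.

The maximizer is nonzero, because $\mathcal Q^{-1}b<0$ with positive probability. It is then positive almost surely, because the square root has infinite slope at zero. With $t=\mathbb Ex$ and $a=\sqrt{x/t}$, its stationarity condition is (2). Conversely, every solution of (2) maximizes $\mathcal J$, by concavity. ∎

Both (8) and this argument also apply to the empirical distribution. The empirical profile therefore exists whenever $y^*=\mathcal Q^{-1}b$ has a negative coordinate.

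Let $\Phi$ have rows $\phi_i^\top$. Then $\Pi W\Phi$ is distributed as $\Pi$ times a standard Gaussian matrix. We can thus write $b_i=\tau_n+2\sqrt{\ell_i}g_i+O_p(n^{-1/2})$ uniformly in $i$, with independent standard normal $g_i$. By (8) and the law of large numbers, uniformly in $i$,
$$y_i^*=\tau_n\{h(\phi_i)+o_p(1)\}+g_i/\sqrt{\ell_i}+O_p(1).\tag{9}$$
Note that $\nu^2\tau_n^2/(2\log n)\to\beta$. If $\beta>1$, then $\min_iy_i^*\to\infty$ in probability. If $\beta<1$, Gaussian tail bounds show that, for each fixed $c$, the fraction $\pi(c)$ of indices with $y_i^*\le c$ is $n^{-\beta+o_p(1)}$.

**Lemma 6.** *If $\beta<1$, the empirical profile satisfies $t=n^{-\beta+o_p(1)}$ and $\max_i1/a_i=O_p(\log n)$. Each of $\max_ia_i$, $\mu$ and $1+\kappa$ equals $n^{\beta/2+o_p(1)}$. If $\tau_n\to\tau$, then $(t,\mu,\kappa)$ converges in probability to its population value.*

**Proof.** Let $x=ta^2$. The inequality $\mathcal J(x)\ge\mathcal J(0)$ gives $\|x\|_n\le C(1+\|y^*_-\|_n)$. Since $y^*\ge\mathcal Q^{-1}(b-\tau_n)$, it follows that $t\le C$ with probability tending to one. By (2) and (8),
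$$1/a_i-ta_i^2/(2\ell_i)=y_i^*+O(1).$$
So there is a constant $c_1$ such that $a_i\le1/2$ when $y_i^*>c_1$, and $ta_i^2\ge1$ when $y_i^*\le-c_1$. Also $ta_i^2+1/a_i\le C\log n$ for all $i$. Using $\langle a^2\rangle=1$, we obtain
$$\pi(-c_1)\le t\le C\pi(c_1)\log n,\qquad \pi(-c_1)t^{-3/2}\le\mu\le\max_i a_i,$$
$$\frac{\pi(-c_1)t^{-2}}{C+t\max_i a_i^3}\le\kappa\le1+\frac{\pi(c_1)\max_i a_i}t.$$
These bounds give the stated exponents.

Now let $\tau_n\to\tau$, and put $S=\langle(\langle a\rangle+1/a)\phi\phi^\top\rangle$. The parameters $(t,1/t,\langle a\rangle,S)$ are bounded in probability. The number $a_i$ is the unique positive root of
$$ta_i^2-2\ell_i/a_i=2\ell_i\langle a\rangle-\phi_i^\top S\phi_i-b_i.$$
This root is continuous in all its arguments, and $a_i^2+1/a_i\le C(1+|b_i|)$ on compact parameter sets. By the uniform law of large numbers, every limit point of the parameters solves (2). Uniqueness in Proposition 1 completes the proof. ∎

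### Preparations for Theorem 5

Put $\epsilon=n^{-2/5}$ and $L=n^\delta$. We write $U\lesssim V$, or $U=\tilde O(V)$, if $|U|\le L^CV$. The letter $\Lambda$ stands for a factor $n^{C\delta_0}$, which absorbs constants and logarithms. In both cases $C$ is absolute and may change from line to line.

We first choose $\delta$ so small that every factor $L^C$ below is less than $n^{0.001}$. We then choose $\delta_0$ so small that every $\Lambda$ is less than $L^{0.01}$. All estimates in the proof of Theorem 5 hold with probability $1-O(n^{-q})$ for every $q$, so union bounds over indices are harmless.

We use Gaussian concentration, the Hanson–Wright inequality, and the scalar and matrix Bernstein inequalities (Vershynin, 2018), the last after truncation. We also use the Poincaré inequality $\mathrm{var}\,F(W)\le(2/n)\mathbb E\|\nabla F\|_{\rm F}^2$ and its $L^q$ version.

**Blocks.** Round each $\log a_i$ to a grid of mesh $\sqrt\epsilon/L$, and renormalize so that $\langle a^2\rangle=1$. From now on $a$, $\mu$ and $\kappa$ refer to the rounded profile. This changes $k$ by a factor $1+o(1)$.

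Split each level set of $a$ into blocks $B$ of size $n_0=\lfloor n^{0.79}\rfloor$, and write $a_B$ for the value of $a$ on $B$. Only $\tilde O(n^{0.99})$ indices are left over. Put
$$y^0=\langle a\rangle+1/a,\qquad H=W-Y^0,\qquad x^0=\mathcal Qy^0-b,\qquad z=y-y^0.$$
Then $\|x^0-ta^2\|_\infty\le\Lambda\sqrt\epsilon/L$, and the law of $H$ is invariant under rotations within blocks.

**Duality.** The matrix $\rho$ maximizes, over $\varrho\succeq0$, the first function below. The vector $z$ minimizes the second.
$$\mathcal P(\varrho)=\langle H,\varrho\rangle-\tfrac12\|\varrho\|_{\rm F}^2-\tfrac12\big\langle(x(\varrho)-x^0)\,\mathcal Q^{-1}(x(\varrho)-x^0)\big\rangle,$$
$$\mathcal D(z')=\tfrac12\|(H-Z')_+\|_{\rm F}^2+\langle x^0z'\rangle+\tfrac12\langle z'\mathcal Qz'\rangle.$$
By (7), $\mathcal P(\rho)=\mathcal D(z)$. Strong convexity therefore gives
$$\|\varrho-\rho\|_{\rm F}^2+\|z'-z\|_n^2\le2\{\mathcal D(z')-\mathcal P(\varrho)\}.\tag{10}$$

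**Lemma 7.** *For $z'$ with $az'\ge-1/2$ and $\|z'\|_n\le1$, put $\theta=a^2z'/(1+az')$. Simultaneously for all such $z'$,*
$$H-Z'\preceq-\langle\theta\rangle I+E,\qquad E\succeq0,\qquad\|E\|_{\rm F}\le\Lambda(\|z'\|_n+n^{-1/2}).$$
*For each fixed such $z'$, we have $H-Z'\preceq(-\langle\theta\rangle+\Lambda n^{-1/2})I$.*

**Proof.** Let $V$ range over $n\times j$ matrices with orthonormal columns and rows $v_i$. Compare $\langle W,VV^\top\rangle$ with $2n^{-1/2}\sum_i\mathbf g_i^\top v_i$, where the $\mathbf g_i$ are independent standard Gaussian vectors. The increment variance of the second process exceeds that of the first by $4n^{-1}\|I-V^\top V'\|_{\rm F}^2$.

Apply the Sudakov–Fernique inequality for processes with equal means (Vitale, 2000), and then maximize freely over each $v_i$. Since $(1/a+z')^{-1}=a-\theta$, this gives
$$\mathbb E\sup_{V,\ \|z'\|_n\le R}\{\langle H-Z',VV^\top\rangle+j\langle\theta\rangle\}\le\mathbb E\sup_{z'}\frac1n\sum_i(a_i-\theta_i)(|\mathbf g_i|^2-j)\le\Lambda R\sqrt j.$$
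For a single $z'$ the middle expression is zero. By concentration, the supremum on the left exceeds its mean by at most $\Lambda\sqrt{j/n}$. This proves the second claim.

Take a union bound over $j$ and dyadic $R\in[n^{-1/2},1]$. The $j$th largest eigenvalue of $H-Z'+\langle\theta\rangle I$ is then at most $\Lambda(\|z'\|_n+n^{-1/2})/\sqrt j$. Summing squares proves the first claim. ∎

In particular, $H\preceq\Lambda n^{-1/2}I$. Let $P_\eta$ be the spectral projection of $H$ on $[-\eta,\infty)$, where $\eta\ge\epsilon$, and let $v$ be any unit vector in its range. The second claim, with $z'=\pm\vartheta\mathbf 1_B$ and $\vartheta\le1/(2a_B)$, gives
$$\big||v_B|^2-a_B^2n_0/n\big|\lesssim\eta/\vartheta+\vartheta n_0/n.$$
Optimizing over $\vartheta$, we obtain
$$\frac n{n_0}|v_B|^2-a_B^2\lesssim(\eta n^{0.21})^{1/2}\ \text{ if }\eta\le n^{-0.35},\qquad |v_B|^2\lesssim n^{-0.2}\ \text{ if }\eta\le L\sqrt\epsilon.\tag{11}$$

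The next lemma is a local law for a deformed GOE matrix; compare Lee and Schnelli (2013). We prove it because our deformation is unbounded. The device of moving the error into the spectral parameter is that of Haagerup and Thorbjørnsen (2005).

**Lemma 8.** *Let $G=(\zeta-H)^{-1}$, where $\eta=\mathrm{Im}\,\zeta\ge\epsilon/L$ and $|\zeta|\le\min(2/L,L^3\eta)$. There are real numbers $c_i$, not depending on $\zeta$ and with $|c_i|\le\Lambda$, such that*
$$G_{ii}=a_i-a_i^2\sqrt{\zeta/\mu}+c_i\zeta+O(\Lambda|\zeta|^{3/2})+\tilde O(n^{-2/5}).$$
*After averaging over a fixed set of at least $\sqrt n$ indices, the last error improves to $\tilde O(n^{-1/2})$.*

**Proof.** Put $m=n^{-1}\mathrm{tr}\,G$, $\omega=\zeta+\langle a\rangle-\mathbb Em$ and $\psi=a/(1+a\omega)$. Then $\mathrm{Im}\,\omega=\eta+\mathbb E|\mathrm{Im}\,m|$. Gaussian integration by parts gives
$$\mathbb EG_{ii}=\psi_i\big[1+\mathbb E\{(m-\mathbb Em)G_{ii}\}+n^{-1}\mathbb E(G^2)_{ii}\big].$$
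Average this identity over $i$. For diagonal $S$, the gradient of $\mathrm{tr}\,SG$ is $GSG$, and $\|G\|_{\rm F}^2=n|\mathrm{Im}\,m|/\eta$. The Poincaré inequality therefore shows that $\Delta=\mathbb Em-\langle\psi\rangle$ satisfies
$$|\Delta|\le\|\psi\|_\infty\,\mathrm{Im}\,\omega\,\Big(\frac2{n^2\eta^3}+\frac1{n\eta}\Big).$$
As $\|\psi\|_\infty\mathrm{Im}\,\omega\le1$, we have $|\Delta|\le\eta/2$. Also
$$\zeta-\Delta=\omega+\langle\psi\rangle-\langle a\rangle=\omega^2\Big\langle\frac{a^3}{1+a\omega}\Big\rangle.$$

For a given left side in the upper half plane, this equation has at most one solution $\omega$ there. Indeed, imaginary parts show that a solution has $\langle|\psi|^2\rangle<1$, whereas two distinct solutions would have $\langle\psi\psi'\rangle=1$.

The map $\omega\mapsto\omega\langle a^3/(1+a\omega)\rangle^{1/2}$ is conformal on $|\omega|\le1/\Lambda$, is real on the real axis, and has derivative $\sqrt\mu$ at zero. So $\omega$ is the value of its inverse at $\sqrt{\zeta-\Delta}$. Hence $|\omega|\le\Lambda|\zeta|^{1/2}$ and $\|\psi\|_\infty\le\Lambda$. The bound on $\Delta$ now gives $\sqrt{\zeta-\Delta}=\sqrt\zeta+\tilde O(n^{-3/5})$. Taylor expansion yields the claimed formula with $\psi_i$ in place of $G_{ii}$ and last error $\tilde O(n^{-3/5})$.

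It remains to compare $G_{ii}$ with $\psi_i$. Lipschitz concentration gives $m-\mathbb Em\lesssim1/(n\eta^2)$, so $\mathrm{Im}\,m\lesssim\sqrt\eta$. The $L^q$ Poincaré inequality then gives $m-\mathbb Em\lesssim n^{-1}\eta^{-5/4}\lesssim n^{-1/2}$.

Let $G^{(i)}$ be the resolvent of the $i$th minor of $H$, and let $w$ be the deleted column. We have
$$1/G_{ii}=\zeta+y_i^0-W_{ii}-w^\top G^{(i)}w,\qquad G_{ij}=G_{ii}(G^{(i)}w)_j,\qquad G^{(i)}_{jj}=G_{jj}-G_{ij}^2/G_{ii}.$$
Put $\Psi=n^{-1/2}\eta^{-1/4}\lesssim n^{-2/5}$. Interlacing and the Hanson–Wright inequality give $G_{ii}-\psi_i\lesssim\Psi$. Next, $|G_{ij}|^2\lesssim(\sqrt\eta+|G_{ij}|^2)/(n\eta)$, so $G_{ij}\lesssim\Psi$ for $j\ne i$.

The integration by parts identity now gives $\mathbb EG_{ii}-\psi_i\lesssim n^{-1/2}$. The average of $G_{ii}$ over a set $S$ with $|S|\ge\sqrt n$ has squared gradient norm
$$|S|^{-2}\eta^{-2}\sum_{i,j\in S}(\mathrm{Im}\,G_{ij})^2\lesssim\eta^{-2}(\Psi^2+\eta/|S|)\lesssim1.$$
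One more use of the $L^q$ Poincaré inequality finishes the proof. ∎

Put $G_0=(L^{-1}-H)^{-1}$, so that $0\preceq G_0\preceq2L$. Taking $\zeta=\mathrm i\eta$ and $\zeta=L^{-1}+\mathrm iL^{-3}$ gives
$$\mathrm{rank}\,P_\eta\lesssim n\eta^{3/2}\quad(\epsilon\le\eta\le1/L),\qquad (G_0)_{ii}=a_i+O(\Lambda L^{-1/2}).\tag{12}$$

Let $f_0$ be supported in $[-\Lambda\epsilon,\epsilon]$, and let $f$ be its convolution with the Gaussian density of standard deviation $\epsilon/L$. Then $f$ is entire. On the lines $\mathrm{Im}\,\zeta=\pm\epsilon/L$ it is $O(\|f_0\|_\infty)$, and it is superpolynomially small where $|\zeta|>L\epsilon$. Cauchy's formula along these lines and Lemma 8 give
$$nf(H)_{ii}=\frac{na_i^2}{\pi\sqrt\mu}\int_0^\infty f(-s)\sqrt s\,ds+\tilde O(n^{1/5}\|f_0\|_\infty).\tag{13}$$
For averages over a block or over all indices, $n^{1/5}$ improves to $n^{1/10}$.

Define $u$ by $4nu^{5/2}/(15\pi\sqrt\mu)=t(1+\kappa)$. Then
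$$\epsilon/\Lambda\le u\le\Lambda\epsilon,\qquad k=\frac{2nu^{3/2}}{3\pi\sqrt\mu},\qquad\frac u{1+\kappa}=\frac{5t}{2k}.$$
Applying (13) to indicators with slightly shifted endpoints, we find for fixed $s>0$ that
$$\#\{\text{eigenvalues of }H\text{ in }[-su,\infty)\}=(s^{3/2}+o(1))k.\tag{14}$$

Next take $f_0(s)=(s+u)_+\mathbf 1\{s\le\epsilon\}/(1+\kappa)$. Restrict $f(H)$ to the spectral subspace where $H\ge-2u$, rescale it to have trace $t$, and call the result $\rho_0$. Write $\rho_0=U\Gamma U^\top$, where the $k_0\le\Lambda/\epsilon$ columns of $U$ are eigenvectors of $H$. Then
$$\|(1+\kappa)\rho_0-(H+u)_+\|\le\Lambda\epsilon/L,\qquad\|\Gamma\|+\|\Gamma\|_{\rm F}^2\le\Lambda\epsilon,\tag{15}$$
$$x(\rho_0)_i-ta_i^2\lesssim n^{-0.2},\qquad n_0^{-1}\sum_{i\in B}x(\rho_0)_i-ta_B^2\lesssim n^{-0.3}.\tag{16}$$

### Proof of Theorem 5

**Step 1: a correction to the multiplier.** Realize $H$ as $RH'R^\top$, where $H'$ is a copy of $H$ and $R$ consists of independent Haar orthogonal matrices on the blocks. Take $U=RU'$ and condition on $H'$.

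The restriction of $U$ to a block is $O_BS_B^{1/2}$, where $S_B$ is now fixed and the $O_B$ are independent uniform orthonormal frames. Let the $T_B$ be square roots of independent Wishart matrices of order $k_0$ with $n_0$ degrees of freedom. Then the rows $\mathbf g_i$ of the matrices $O_BT_B$ are independent standard Gaussian vectors. By (11) and the usual Wishart bound,
$$\|nS_B/n_0-a_B^2I\|\lesssim n^{-0.095},\qquad\|T_B^2/n_0-I\|\lesssim n^{-0.195}.$$

For $i$ in a block, define
$$\xi_i=\mathbf g_i^\top\Gamma\mathbf g_i-t,\qquad\tilde z_i=\frac{a_i^2\xi_i}{2(\ell_i+ta_i^3)}.$$
Set $\tilde z_i=0$ on leftover indices, and put $\Xi=\langle a^3\tilde z^2\rangle$. The $\xi_i$ are independent and centered, with $\mathbb E\xi_i^2=2\|\Gamma\|_{\rm F}^2$ and $\mathbb E\xi_i\mathbf g_i\mathbf g_i^\top=2\Gamma$. Hence, for each fixed $v$ with $\|v\|_\infty\lesssim1$,
$$\|\tilde z\|_\infty\le\Lambda\sqrt\epsilon,\qquad\langle v\tilde z\rangle\lesssim n^{-0.7},\qquad t\Xi+\langle\ell\tilde z^2\rangle=\tfrac\kappa2\|\Gamma\|_{\rm F}^2+\tilde O(n^{-0.41}).\tag{17}$$
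In particular, $\mathcal Q\tilde z=2\ell\tilde z+\tilde O(n^{-0.7})$ entrywise.

Put
$$X_B=O_B^\top\tilde ZO_B=T_B^{-1}\Big(\sum_{i\in B}\tilde z_i\mathbf g_i\mathbf g_i^\top\Big)T_B^{-1}.$$
Each summand has norm $\tilde O(n^{0.2})$ and matrix second moment $\tilde O(1)$. The matrix Bernstein inequality, applied within one block and across all blocks, gives
$$\|X_B\|\lesssim n^{-0.395},\qquad\Big\|\frac{n_0}n\sum_Ba_B^2X_B-\kappa\Gamma\Big\|\lesssim n^{-0.41}.\tag{18}$$

Let $o_i$ be the $i$th row of $O_B$. Then $x(\rho_0)_i-a_i^2(t+\xi_i)=n_0o_i^\top\Delta_Bo_i$, where
$$\Delta_B=(nS_B^{1/2}\Gamma S_B^{1/2}-a_B^2T_B\Gamma T_B)/n_0.$$
This matrix is independent of $O_B$. It satisfies $\|\Delta_B\|_{\rm F}\lesssim n^{-0.295}$ and, by (16), $\mathrm{tr}\,\Delta_B\lesssim n^{-0.3}$. The vector $o_i$ consists of $k_0$ coordinates of a normalized Gaussian vector in $\mathbb R^{n_0}$. So the Hanson–Wright inequality gives
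$$x(\rho_0)_i=a_i^2(t+\xi_i)+\tilde O(n^{-0.295})\qquad(i\text{ in a block}).\tag{19}$$

**Step 2: the remaining rotations.** Let $F_B$ project onto the vectors supported on $B$ and orthogonal to the columns of $O_B$. Put $F=\sum_BF_B$. Let $R'$ act by independent Haar rotations on the ranges of the $F_B$, and as the identity elsewhere. Replacing $H$ by $R'HR'^\top$ preserves the joint law of $(H,U,\tilde z)$.

We use concentration on products of special orthogonal groups (Meckes, 2019, Theorem 5.17). It says that a function of $R'$ that is $K$-Lipschitz in Frobenius norm deviates from its mean by more than $s$ with probability at most $2\exp(-cn_0s^2/K^2)$.

First, if the vectors $v$ and $v'$ are determined by $(U,\Gamma,\tilde z)$, then
$$v^\top G_0Fv'=\sum_B\chi_B\,v^\top F_Bv'+\tilde O(n^{-0.395}|v||v'|).\tag{20}$$
Here $\chi_B=\mathrm{tr}(F_BG_0)/(n_0-k_0)$, which equals $a_B+O(\Lambda L^{-1/2})$ by (12).

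Second, put $P=P_{L\sqrt\epsilon}$. We claim that
$$\pm P(\tilde Z-\kappa\rho_0)P\preceq L^{-1}(2\epsilon-H)P.\tag{21}$$
The average of $R'^\top\tilde ZR'$ is
$$\bar Z=\sum_B(O_BX_BO_B^\top+\bar z_BF_B),\qquad\bar z_B=\frac{\mathrm{tr}(F_B\tilde Z)}{n_0-k_0}\lesssim n^{-0.59}.$$
Let $\epsilon\le\eta\le L\sqrt\epsilon$, and let $v$ be a unit vector in the range of $P_\eta$. By (11), the function $(R'v)^\top\tilde ZR'v$ is $\tilde O(\sqrt\epsilon\,n^{-0.1})$-Lipschitz. A net argument using (12) gives
$$\|P_\eta(\tilde Z-\bar Z)P_\eta\|\lesssim\sqrt\epsilon\,n^{-0.1}(n\eta^{3/2}/n_0)^{1/2}\lesssim n^{-0.045}\sqrt{\epsilon\eta}.$$

For $\eta_0=n^{-0.35}$, (11) and polarization give $P_{\eta_0}O_B=a_B\sqrt{n_0/n}\,\{U+\tilde O(n^{-0.07})\}$ in operator norm. By (18),
$$\|P_{\eta_0}(\bar Z-\kappa\rho_0)P_{\eta_0}\|\lesssim n^{-0.01}\epsilon,\qquad\|\bar Z-\kappa\rho_0\|\lesssim n^{-0.395}=n^{-0.02}\sqrt{\epsilon\eta_0}.$$
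Thus $\|P_\eta(\tilde Z-\kappa\rho_0)P_\eta\|\lesssim n^{-0.01}\sqrt{\epsilon\eta}$ for all the $\eta$ considered. Decompose a vector in the range of $P$ into dyadic spectral shells, and use $\sqrt{\epsilon\max(\eta,\eta')}\le\sqrt{\eta\eta'}$. This proves (21).

**Step 3: a primal bound.** Put
$$V_0=U\Gamma^{1/2},\qquad V_1=-G_0F\tilde ZV_0,\qquad\tilde\rho=(V_0+V_1)(V_0+V_1)^\top.$$
Then $\|V_1\|_{\rm F}^2\lesssim\epsilon$ and $\|\tilde\rho-\rho_0\|_{\rm F}\lesssim\epsilon$. Also $V_0^\top HV_1=0$, because $FU=0$. Since $H\succeq-G_0^{-1}$, (20) and (16) give
$$\langle H,V_1V_1^\top\rangle\ge-t\Xi-\Lambda L^{-1/2}\epsilon.$$

For $v\in\mathbb R^{k_0}$ determined by $(U,\Gamma)$, (20) also gives
$$(G_0F\tilde ZUv)_i=\chi_B\tilde z_i(Uv)_i+\tilde O(n^{-0.595}|v|).$$
Here we used $o_i^\top X_BS_B^{1/2}v\lesssim n^{-0.695}|v|$. For leftover $i$ the main term is zero.

Take $v=n\Gamma U^\top e_i$, which has norm $\tilde O(n^{0.3})$. This yields
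$$x(V_1V_0^\top+V_0V_1^\top)_i=-2\chi_B\tilde z_i\,x(\rho_0)_i+\tilde O(n^{-0.295}).$$
Taking for $v$ the columns of $\Gamma^{1/2}$ yields $x(V_1V_1^\top)_i\lesssim n^{-0.19}$. These last quantities are nonnegative with mean $\tilde O(\epsilon)$, so $\|x(V_1V_1^\top)\|_n\lesssim n^{-0.295}$.

Now use (19) and the identity $a_i^2\xi_i-2ta_i^3\tilde z_i=2\ell_i\tilde z_i$ on the blocks, and (16) on the leftover indices. We obtain
$$\|x(\tilde\rho)-x^0-\mathcal Q\tilde z\|_n\le\Lambda L^{-1/2}\sqrt\epsilon.$$
By (15), $\langle H,\rho_0\rangle=-ut+(1+\kappa)\|\Gamma\|_{\rm F}^2+O(\Lambda\epsilon/L)$. Together with (17), these estimates give
$$\mathcal P(\tilde\rho)\ge\mathcal V-\Lambda L^{-1/2}\epsilon,\qquad\mathcal V:=-ut+\tfrac{1+\kappa}2\|\Gamma\|_{\rm F}^2.\tag{22}$$

**Step 4: a dual bound.** Let $\alpha=L^{1/4}$, $\bar P=I-P$ and $\Xi'=\Xi+n^{-1/2}$. Lemma 7 and (17) give, for both signs and a common $E\succeq0$,
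$$H\mp\alpha\tilde Z\preceq\alpha^2\Xi'I+E,\qquad\|E\|_{\rm F}\le\Lambda\alpha\sqrt\epsilon.$$
Let $L^{-1/4}\le\vartheta\le1/4$ and $s^2=1-\vartheta$. Conjugate the two inequalities by $\pm(\alpha s)^{-1}P+s\bar P$, respectively, and average them:
$$\frac{HP}{\alpha^2s^2}+s^2H\bar P-P\tilde Z\bar P-\bar P\tilde ZP\preceq\frac{\Xi'P}{s^2}+\frac{PEP}{\alpha^2s^2}+\Lambda\alpha\sqrt\epsilon\,\bar P.$$

Put $z^\circ=\tilde z+\Xi-u$. We deduce that
$$(1-\vartheta/4)H-Z^\circ\preceq\rho_0-\tfrac12\min\{(H+u)_-,u\}+\Lambda\vartheta\epsilon I+E',\tag{23}$$
where $E'=PEP/(\alpha s)^2$ has Frobenius norm at most $\Lambda L^{-1/4}\sqrt\epsilon$.

To verify (23), use the preceding display to eliminate the off-diagonal part of $\tilde Z$. On the range of $\bar P$ there remains the term $\frac34\vartheta H\preceq-\frac34L^{3/4}\sqrt\epsilon\,I$, which dominates all the others. On the range of $P$, (21) leaves at most
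$$(1-\vartheta')(H+u)-\kappa\rho_0+\Lambda\vartheta\epsilon I+E'$$
for some $\vartheta'\in[0,\vartheta]$. Now (15) gives (23).

Take $\vartheta=L^{-1/4}$ and $z'=z^\circ+\Lambda L^{-1/4}\epsilon$. Then $H-Z'\preceq\rho_0+E'$, so (17) gives
$$\mathcal D(z')\le\tfrac12\|\Gamma\|_{\rm F}^2+t(\Xi-u)+\langle\ell\tilde z^2\rangle+\Lambda L^{-1/4}\epsilon\le\mathcal V+\Lambda L^{-1/4}\epsilon.$$
With (22) and (10), this proves the first of the bounds
$$\|\rho-\rho_0\|_{\rm F}+\|z-z^\circ\|_n\le\Lambda L^{-1/8}\sqrt\epsilon,\qquad|\langle a^2(z-z^\circ)\rangle|\le\Lambda L^{-1/8}\epsilon.\tag{24}$$
For the second, note that $\mathcal D(z)=\mathcal V+O(\Lambda L^{-1/4}\epsilon)$. The first bound determines the two quadratic terms of $\mathcal D(z)$ to within $\Lambda L^{-1/8}\epsilon$. It therefore determines the linear term $\langle x^0z\rangle=t\langle a^2z\rangle+O(\Lambda\epsilon/L)$ to the same accuracy.

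By (24), only $o(k)$ eigenvalues of $\rho-\rho_0$ exceed $L^{-1/16}\epsilon$ in modulus. Part (a) follows from (14), (15) and Weyl's inequalities.

**Step 5: a lower bound on each multiplier.** A few very negative $z_i$ could raise the rank without violating (24). We exclude this by proving that
$$\min_iz_i\ge-\Lambda L^{-1/2}.\tag{25}$$
Fix $i$. Let $\rho'$ maximize $\mathcal P$ among positive semidefinite matrices whose $i$th row vanishes. It is independent of the $i$th row of $W$. Put $z'=\mathcal Q^{-1}(x(\rho')-x^0)$ and $y'=y^0+z'$.

Setting the $i$th row and column of $\rho_0$ to zero gives a competitor for $\rho'$ with value $\tilde O(\epsilon)$. Also $\mathcal P(\rho)=\tilde O(\epsilon)$. By strong concavity and (24), each of $\|\rho\|_{\rm F}$, $\|\rho'\|_{\rm F}$, $\|z\|_n$ and $\|z'\|_n$ is $\tilde O(n^{-0.2})$. With $x_i=n\rho_{ii}$, (8) then gives
$$z_i=\frac{x_i-ta_i^2}{2\ell_i}+\tilde O(n^{-0.2}),\qquad y_i-y_i'=\frac{x_i}{2\ell_i}+\tilde O(n^{-0.2}).$$
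We may assume $z_i<0$, so that $x_i\le ta_i^2+\tilde O(n^{-0.2})$.

Let $H^{(i)}$ be the $i$th minor and $w$ the deleted column. Put $q=(L^{-1}-H^{(i)})^{-1}w$, extend $w$ and $q$ by zero, and set $v=e_i+q$. Conditioning on the minor and using (12), we have
$$\|q\|_\infty\lesssim n^{-1/2},\qquad nw^\top\rho'w=t+\tilde O(n^{-0.2}),$$
$$\chi:=2w^\top q+q^\top Hq\ge w^\top q\ge\langle a\rangle-\Lambda L^{-1/2}.$$
Since $\nabla\mathcal P(\rho)=H-Z-\rho$, it follows that $v^\top\nabla\mathcal P(\rho)v=\chi-y_i+\tilde O(n^{-0.2})$. The same holds for $\rho'$, with $y_i'$ in place of $y_i$.

Put $f'=\rho'w/(w^\top\rho'w)^{1/2}$. Then $f'f'^\top\preceq\rho'$, so
$$\varrho=\rho'-f'f'^\top+(f'+sv)(f'+sv)^\top\succeq0.$$
Complementary slackness for $\rho'$ gives $v^\top\nabla\mathcal P(\rho')f'=(w^\top\rho'w)^{1/2}>0$. A small $s>0$ thus improves on $\rho'$, and so $x_i>0$.

Now take $s^2=x_i/n$ and $f=\rho e_i/s$. The matrix
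$$\varrho'=\rho-ff^\top+(f-sv)(f-sv)^\top$$
is positive semidefinite and its $i$th row vanishes. Moreover $\nabla\mathcal P(\rho)f=0$.

Both increments $\varrho-\rho'$ and $\varrho'-\rho$ have squared Frobenius norm $\tilde O(s^2n^{-0.2})$, because $|f|^2,|f'|^2\lesssim n^{-0.2}$. They change the $i$th coordinate of $x(\cdot)$ by $\pm x_i$. Their changes to the other coordinates have squared $\|\cdot\|_n$ norm $\tilde O(s^2n^{-0.2})$. Expanding the quadratic function $\mathcal P$ and using the optimality of $\rho$ and $\rho'$, we get
$$\begin{aligned}0&\ge\mathcal P(\varrho)-\mathcal P(\rho')+\mathcal P(\varrho')-\mathcal P(\rho)\\&=2s(w^\top\rho'w)^{1/2}+s^2\Big\{2\chi-y_i-y_i'-\frac{x_i}{2\ell_i}+\tilde O(n^{-0.1})\Big\}.\end{aligned}$$
Therefore
$$y_i\ge\chi+(nw^\top\rho'w/x_i)^{1/2}-\tilde O(n^{-0.1})\ge\langle a\rangle+1/a_i-\Lambda L^{-1/2},$$
which is (25).

**Step 6: counting positive eigenvalues.** Let $y'$ now be any vector with $|y'-y|\le n^{0.01}$. Reset $y_i'$ to $y_i$ wherever they differ by more than $n^{-0.1}$. This changes $n_+(W-Y')$ by at most $n^{0.22}=o(k)$.

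The vector $d=y'-y^0-z^\circ$ then obeys the bounds that (24) gives for $z-z^\circ$. By (25), it also satisfies $d\ge-\Lambda L^{-1/2}$. Take $\vartheta=L^{-1/8}$. Apply Lemma 7 to $4d/\vartheta$, multiply by $\vartheta/4$, and add (23). The result is
$$W-Y'\preceq\rho_0-\tfrac12\min\{(H+u)_-,u\}+\Lambda L^{-1/8}\epsilon I+E'',\qquad\|E''\|_{\rm F}\le\Lambda L^{-1/8}\sqrt\epsilon.$$
Fix $s\in(0,1)$. On the spectral subspace where $H<-(1+s)u$, the first three terms sum to at most $-su/4$. Only $o(k)$ eigenvalues of $E''$ exceed $su/4$. By (14),
$$n_+(W-Y')\le\{(1+s)^{3/2}+o(1)\}k.$$
Letting $s\downarrow0$ proves (b). ∎

We record one further consequence:
$$\mathrm{tr}\,\rho+\langle y^4\rangle\lesssim1.\tag{26}$$
The trace bound follows from $x(\rho)=x^0+\mathcal Qz$. Next, $Z\rho^{1/2}=(H-\rho)\rho^{1/2}$, $H^2\preceq\Lambda(\epsilon-H)$, and $-\langle H,\rho\rangle\le-\mathcal P(\rho)\lesssim\epsilon$. Together these give $\langle z^2x(\rho)\rangle\lesssim\epsilon$. Where $z_i\ge1$ we have $x(\rho)_i\ge z_i$, so $\langle z^3\mathbf 1\{z\ge1\}\rangle\lesssim\epsilon$ and $\max_iz_i\le\tilde O(n^{0.2})$. With (25), this proves (26).

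### Proofs of Theorems 2 and 3

Statements now hold with probability tending to one. We compare (4) with one of two pairs $(\rho,y)$. The first is the solution of (7) for $W'$, when Theorem 5 applies. The second is $(0,y^*)$. Both satisfy $x(\rho)=\mathcal Qy-b$ and (26).

Both also satisfy $\mathrm{tr}(\Pi_0\rho)\lesssim1/n$. Indeed, conjugating $W'$ by a diagonal sign matrix conjugates $\rho$ by the same matrix. Given $b$, the points and the diagonal of $\rho$, its other entries therefore have mean zero. Since $(\Pi_0)_{ii}=O(1/n)$, Markov's inequality gives the claim.

**The comparison.** Let $U_*$ be an orthonormal basis of the range of $\Theta$. Put
$$N=\rho-W'+Y,\qquad F_*=\Pi(W-Y)U_*,\qquad\Theta_*=U_*^\top(\Theta+W-Y)U_*,$$
$$K_*=(U_*+F_*\Theta_*^{-1})\Theta_*(U_*+F_*\Theta_*^{-1})^\top,\qquad T=\Pi-U_*\Theta_*^{-1}F_*^\top.$$
Then $K_*\succeq0$ has rank $r$, its nonzero eigenvalues are of order $\sqrt n$, and $K_*T=0$. The $i$th row of $F_*$ has norm $\tilde O(n^{-1/2}(1+|y_i|))$, so $\|NF_*\|_{\rm F}\lesssim1$ by (26).

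The matrix $M_1=A-Y+\Pi N\Pi+F_*\Theta_*^{-1}F_*^\top$ satisfies $JM_1J=K_*+\Pi\rho\Pi$. By (6), its diagonal $d$ equals that of $\Pi\rho\Pi-\rho+F_*\Theta_*^{-1}F_*^\top$. Hence
$$|d|\le Cn^{-1/2}\|\Pi_0\rho\|_{\rm F}+\tilde O(1/n)\lesssim1/n.$$
So $M=M_1-(d\mathbf 1^\top+\mathbf 1d^\top)/2$ has zero diagonal, and
$$M=A-Y+TNT^\top+E,\qquad\|E\|_{\rm F}\lesssim n^{-1/2}.$$

Put $\Delta=\hat M-M$, and subtract the last identity from (4). Taking the inner product with $\Delta$, and separately applying the difference to $\mathbf 1$, gives
$$\|\Delta\|_{\rm F}^2\le\langle\Pi\rho\Pi,N\rangle-\langle T^\top\hat C_+T,N\rangle+\|E\|_{\rm F}\|\Delta\|_{\rm F},\qquad\hat y-y=-(\Delta+E)\mathbf 1.\tag{27}$$
For both pairs $N\rho=0$, so $\langle\Pi\rho\Pi,N\rangle=\langle\Pi_0\rho\Pi_0,N\rangle\lesssim1/n$. Whenever $N\succeq0$, it follows that
$$\|\hat C_+-K_*-\Pi\rho\Pi\|_{\rm F}\lesssim n^{-1/2},\qquad|\hat y-y|\lesssim1.\tag{28}$$

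**Proof of Theorems 2 and 3(c).** Take $\beta_0=\delta_0/2$. By Lemma 6, Theorem 5 applies conditionally on $b$ and the points. For the solution of (7) we have $N=(W'-Y)_-\succeq0$, so (28) holds.

By (5) and Theorem 5(b),
$$\dim(\hat D)\le n_+(W'-\hat Y)+r\le(1+o(1))k.$$
By (28), $\hat C_+$ differs from $\rho$ by a matrix of bounded rank and a matrix of norm $o(t/k)$. So Theorem 5(a) holds for $\hat C_+=2\hat K/(\sigma\sqrt n)$ as well. Letting $s\uparrow1$ there gives $\dim(\hat D)\ge(1-o(1))k$.

Finally, Lemma 6 shows that $k=n^{2(1-\beta)/5+o_p(1)}$. When $\tau_n\to\tau$, it shows that $k/n^{2/5}\to c(\tau)$ and that $t$ converges to its population value. ∎

For the remaining two parts we use the pair $(0,y^*)$. For this pair, every factor hidden in $\lesssim$ is a power of $\log n$, and $\|N\|\lesssim1$.

**Proof of Theorem 3(b).** Suppose that $\mathrm{rank}\,\hat C_+\le r$. Then $T^\top\hat C_+T=T^\top\Delta T$ has trace $O(\|\Delta\|_{\rm F})$, and (27) gives $\|\Delta\|_{\rm F}\lesssim1$.

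The compression of $\hat C_+$ to the range of $K_*$ therefore has all its eigenvalues of order $\sqrt n$. Its Schur complement vanishes, by the rank assumption. Hence
$$\mathrm{tr}(T^\top\hat C_+T)\le Cn^{-1/2}\|\Delta\|_{\rm F}^2.$$
Now (27) gives $\|\Delta\|_{\rm F}\le2\|E\|_{\rm F}$, and so $|\hat y-y^*|\lesssim1$.

There are $n^{1-\beta+o_p(1)}$ indices with $y_i^*\le-4$. All but a power of $\log n$ of them have $\hat y_i\le-3$. Since $\|W\|<3$, we conclude that $n_+(W-\hat Y)>r+1$. This contradicts (5). ∎

**Proof of Theorem 3(a).** Here $\min_iy_i^*\to\infty$, so $N\succeq0$ and (28) holds. In particular, $\dim(\hat D)\ge r$. By (5), it suffices to show that $\hat y\ge y^*-o(1)$ entrywise.

Put $\hat H=W-\hat Y$. Write $\hat C=\hat U\hat\Gamma\hat U^\top+R$, where the first term carries the $r$ leading eigenvalues. These are of order $\sqrt n$, while $\|R\|\lesssim1$. The diagonal of (4), together with (6), gives
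$$\mathcal Q(\hat y-y^*)=x(R_+)+x(\Pi\hat H\Pi-R).\tag{29}$$

Call an $n\times r$ matrix *flat* if all its rows have norm $\tilde O(n^{-1/2})$. The matrix $F_*$ is flat and, given the points, independent of $\Pi W\Pi$. So $\Pi WF_*$ is flat.

Put $\hat F=\Pi\hat H\hat U$ and $O=U_*^\top\hat U$. The eigenvector equation gives $\hat U=U_*O+\hat F\hat\Gamma^{-1}$. Hence $\|O^{-1}\|\le2$ and, by (28), $\|\hat F-F_*O\|\lesssim n^{-1/2}$. Thus $\hat F$ and $\Pi\hat H\hat F$ are flat. Moreover,
$$\Pi R\Pi=\Pi\hat H\Pi-\hat F\hat\Gamma^{-1}\hat F^\top,\qquad RU_*O=-R\hat F\hat\Gamma^{-1},\qquad R\mathbf 1=0.$$
The first identity shows that $R\hat F=\Pi R\Pi\hat F+\Pi_0R\hat F$ is flat. The second then shows that $\sqrt n\,RU_*$ is flat.

It follows that every diagonal entry of $\Pi\hat H\Pi-R$ is $\tilde O(n^{-3/2})$. Since $x(R_+)\ge0$, (29) and (8) give $\hat y\ge y^*-\tilde O(n^{-1/2})$. ∎

**Proof of Corollary 4.** Put $\eta=\sigma\tau_n/\sqrt n$ and $\Delta=\hat D-D$. Projection onto a cone gives $\langle X-\eta D_0-\hat D,\hat D\rangle=0$. Therefore
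$$\eta\langle D_0,D\rangle\le\langle X-D,D\rangle+\|X-2D-\eta D_0\|_{\rm F}\|\Delta\|_{\rm F}.$$
The left side is of order $\eta n^2$. The right side is at most $O_p(n)+Cn(1+\eta)\|\Delta\|_{\rm F}$. So, along any subsequence on which $\tau_n\to\infty$,
$$n\mathcal L\ge c\min(\tau_n^2,n)$$
with probability tending to one.

In (a) this forces $\tau_n$ to be bounded, and Theorem 2 applies along subsequences. In (b) it forces $\beta=0$, and Theorem 3(c) applies. In (c), Theorem 3(b) forces $\liminf\lambda_n/\lambda_n^*\ge1$, and the last display gives the claim. ∎
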